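# A Fourth-Root Law for the Regularization Path of SR3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse regression is often tuned by following its regularization path, at a cost set by the number of linear segments on the path. Sparse relaxed regularized regression (SR3) adds a second parameter $\kappa$, which improves conditioning. We ask how much the choice of $\kappa$ can shorten the path. For an $\ell_1$ penalty on $n$ coordinates and a relaxed Hessian with condition number $\rho$, we give three answers. (1) If $\kappa$ is prescribed, the longest path has $2^{\varepsilon^2n}$ segments up to polynomial factors, where $\varepsilon=(\rho-1)/(\rho+1)$. (2) If $\kappa$ is perturbed slightly at random, then for all data the expected length obeys the same bound with $\sqrt\rho$ in place of $\rho$. (3) As $\rho\to1$, this bound is the fourth root of the worst case, and its exponent is sharp. We also construct a single well-conditioned problem whose path is exponentially long for every $\kappa$ above a given value.

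## I. Introduction

The right amount of regularization is rarely known in advance. In practice one computes solutions across a range of penalties and then selects among them. For the problem

$$\min_x\ \tfrac12\|\mathbf Ax-b\|^2+\lambda\|\mathbf Cx\|_1,\qquad \mathbf A\in\mathbb R^{m\times d},\quad \mathbf C\in\mathbb R^{n\times d},\tag{1}$$

which is the LASSO [2] when $\mathbf C=\mathbf I$, the solution is piecewise linear in $\lambda$. Homotopy methods [3], [4] compute it one segment at a time.

Paths are usually short, but they need not be. Gärtner, Jaggi and Maria [5] found exponentially long paths for support vector machines. Mairal and Yu [6] proved that the longest LASSO path has exactly $(3^d+1)/2$ segments, using columns of very different sizes; normalized columns are studied in [7]. In the other direction, Duan et al. [8] showed that the path is monotone when $(\mathbf A^\top\mathbf A)^{-1}$ is diagonally dominant. Li and Singer [9] showed that it has polynomial length with high probability once independent Gaussian noise is added to every entry of $\mathbf A$; see also [10].

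Zheng, Askham, Brunton, Kutz and Aravkin [1] replace (1) by the SR3 problem

$$\min_{x,w}\ \tfrac12\|\mathbf Ax-b\|^2+\lambda\|w\|_1+\tfrac\kappa2\|\mathbf Cx-w\|^2.\tag{2}$$

Eliminating $x$ leaves a LASSO in $w$, whose matrix $\mathbf F_\kappa$ is analyzed in [1], [11]. When $\mathbf A$ has full column rank, the condition number of $\mathbf F_\kappa$ tends to one as $\kappa\to0$.

The variable selection experiments in [1] fix $\kappa$ and sweep $\lambda$. A user of SR3 therefore has a whole family of paths for the same data, and is free to pick one. Does better conditioning make the path shorter? Can a long path be avoided by drawing $\kappa$ at random, or by choosing it after seeing the data?

**Contributions.** We determine the exact worst-case exponent for prescribed $\kappa$ (Theorem 1). Our main result is that randomizing this one scalar, with the data untouched, acts on the exponent at least as strongly as taking the square root of the condition number (Theorem 2). We then show that this gain is the best possible for nearly spherical level sets, and that some problems have long paths for all $\kappa$ above any given level (Theorem 3). The theorems are stated in Section II. The hard problems are built in Section III, and the upper bounds are proved in the Appendix.

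## II. The SR3 Path

### A. Value Function and Normal Form

We assume that $\mathbf A$ has full column rank, and set

$$\Theta=\mathbf C(\mathbf A^\top\mathbf A)^{-1}\mathbf C^\top,\qquad y=\mathbf C(\mathbf A^\top\mathbf A)^{-1}\mathbf A^\top b.$$

Put $\lambda u=\kappa(\mathbf Cx-w)$. Stationarity of (2) in $x$ gives $\mathbf Cx=y-\lambda\Theta u$, so the solution is characterized by

$$w+\lambda(\Theta+\mathbf I/\kappa)u=y,\qquad u\in\partial\|w\|_1.\tag{3}$$

The same computation shows that $\mathbf F_\kappa^\top\mathbf F_\kappa=(\Theta+\mathbf I/\kappa)^{-1}$. Let $N(\kappa)$ be the number of maximal intervals of $\lambda>0$ on which $w$ is affine.

Fix $0\le\theta_-<\theta_+$, and call a problem *admissible* if the spectrum of $\Theta$ lies in $[\theta_-,\theta_+]$. Define

$$\rho_\kappa=\frac{1+\kappa\theta_+}{1+\kappa\theta_-},\qquad \varepsilon_\kappa=\frac{\rho_\kappa-1}{\rho_\kappa+1},\qquad \tilde\varepsilon_\kappa=\frac{\sqrt{\rho_\kappa}-1}{\sqrt{\rho_\kappa}+1}.$$

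All three increase with $\kappa$. If $\theta_\pm$ are the extreme eigenvalues of $\Theta$, then $\rho_\kappa=\operatorname{cond}(\mathbf F_\kappa)^2$.

Let $\theta=(\theta_++\theta_-)/2$ and write $\Theta=\theta\mathbf I+\frac12(\theta_+-\theta_-)\mathbf E$, so that admissibility means $\|\mathbf E\|\le1$. With $t=\lambda(\theta+1/\kappa)$, equation (3) becomes

$$w+t(\mathbf I+\varepsilon_\kappa\mathbf E)u=y,\qquad u\in\partial\|w\|_1.\tag{4}$$

Thus $\kappa$ only sets the strength of a fixed interaction $\mathbf E$. If $\theta_->0$, every $y$ and every symmetric $\mathbf E$ with $\|\mathbf E\|\le1$ occur, by taking $\mathbf A=\Theta^{-1/2}$, $\mathbf C=\mathbf I$ and $b=\mathbf Ay$. For these problems we also allow $\kappa=\infty$, which is the LASSO.

Below, $C_0,C_1,C_2$ are absolute constants.

### B. Prescribed Relaxation

**Theorem 1.** *Every admissible problem satisfies*

$$N(\kappa)\le(2n\rho_\kappa)^{C_1}\,2^{\varepsilon_\kappa^2n}.$$

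*If $\theta_->0$, then for each $\kappa$ there is an admissible problem with $\mathbf C=\mathbf I$ and $N(\kappa)\ge2^{\varepsilon_\kappa^2n-2}$.*

Relaxation therefore lowers the worst-case exponent, but any fixed $\kappa$ leaves it proportional to $n$.

### C. Random Relaxation

The problem that attains Theorem 1 is tuned to $\kappa$. The next theorem shows that it has to be.

**Theorem 2.** *Let $\kappa$ be uniform on $[(1-\omega)\kappa_0,\kappa_0]$, where $0<\kappa_0<\infty$ and $0<\omega\le\frac12$. Every admissible problem satisfies*

$$\mathbb E\,N(\kappa)\le\frac{1+\kappa_0\theta}{\omega}\,(2n\rho_{\kappa_0})^{C_1}\,2^{\tilde\varepsilon_{\kappa_0}^2n}.$$

For example, when $\operatorname{cond}(\mathbf F_{\kappa_0})=2$, the exponent drops from $9n/25$ to at most $n/9$. The perturbation can be very small, since $\omega=2^{-o(n)}$ does not affect the leading exponent. By Markov's inequality, the values of $\kappa$ at which a given problem comes close to the worst case form an exponentially small set.

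The proof is geometric. The breakpoints form curves in the $(\lambda,\kappa)$ plane, and an ordinary path crosses them with $\kappa$ constant. There is a better direction, approximately $\lambda\kappa=\text{const}$ for small $\kappa$, along which *every* line obeys the smaller bound. Two nearby good directions control the total length of the curves. The length in turn controls the average number of crossings in any direction.

### D. Limits of Tuning

**Theorem 3.** *Let $\theta_->0$ and $0<\varepsilon_0<1$. Put $k_0=(1-C_2\varepsilon_0)\varepsilon_0^2n$ and $\mathcal R=\{\kappa\in(0,\infty]:\varepsilon_\kappa\ge\varepsilon_0\}$.*

*(a) There is a finite subset of $\mathcal R$ such that, for every neighborhood $\mathcal U$ of it, some admissible problem with $\mathbf C=\mathbf I$ satisfies*

$$N(\kappa)\ge2^{k_0/4-1}\quad\text{for all }\kappa\in\mathcal R\setminus\mathcal U.$$

*(b) Some admissible problem with $\mathbf C=\mathbf I$ satisfies*

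$$N(\kappa)\ge2^{k_0/8-2}\quad\text{for all }\kappa\in\mathcal R.$$

Given $\kappa_0$, we may take $\varepsilon_0=\min\{\varepsilon_{\kappa_0},1/(2C_2)\}$ in (b). Then no rule for choosing $\kappa\ge\kappa_0$, whether random or data dependent, avoids an exponentially long path. Part (a) identifies the exact benefit of randomization.

**Corollary 1 (Fourth-root law).** *Fix $0<\theta_-<\theta_+$. Let $n\to\infty$, $\kappa_0\to0$ and $\omega\to0$, with $\log(n/\omega)=o(k)$ for $k=\varepsilon_{\kappa_0}^2n$. For $\kappa$ as in Theorem 2,*

$$\sup N(\kappa_0)=2^{(1+o(1))k},\qquad \sup\mathbb E\,N(\kappa)=2^{(1/4+o(1))k},$$

*where the suprema are over admissible problems.*

*Proof.* The first claim is Theorem 1. Since $\tilde\varepsilon_{\kappa_0}/\varepsilon_{\kappa_0}\to\frac12$, Theorem 2 gives the upper bound in the second. For the lower bound, apply Theorem 3(a) with $\varepsilon_0=\varepsilon_{(1-\omega)\kappa_0}\ge(1-\omega)\varepsilon_{\kappa_0}$, and choose $\mathcal U$ of probability at most $\frac12$. ∎

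## III. Results: Problems with Long Paths

We write $g_+$ and $g_-$ for the positive and negative parts of a vector, and $\mathbf 1_{\mathcal K}$ for the indicator vector of a set $\mathcal K$. Vectors and matrices defined on some of the coordinates are padded with zeros.

Write (3) as $w+t\mathbf Mu=y$, where $\mathbf M$ is any positive multiple of $\Theta+\mathbf I/\kappa$ and $t$ is the corresponding multiple of $\lambda$. If $g\le2t\mathbf 1$ and

$$g+(\mathbf M-\mathbf I)g_+=t\mathbf M\mathbf 1-y,\tag{5}$$

then $w=g_-$ and $u=\mathbf 1-g_+/t$ solve (3).

We use a set $\mathcal B$ of $n_B$ *ballast* coordinates, whose $y_i$ are so large that $g_i<0$ throughout the bounded range of $t$ under consideration. They do not appear in $g_+$, and affect the other equations only through the row sums $\mathbf M\mathbf 1$.

The segments come from a *clock* coordinate $0$ and a *cascade* $\mathcal K=\{1,\dots,j\}$. For $\eta>0$, define on $\{0,\dots,j\}$

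$$\mathbf S_{li}=2(-4\eta)^{|l-i|}\ \ (l\ne i),\qquad \mathbf S_{ll}=0,$$

and let $r_1=-2$, $r_{l+1}=-2-4r_l$. The cascade iterates a tent map, as in Telgarsky's construction for neural networks [12], on geometrically decreasing scales in the manner of Klee and Minty [13].

**Lemma 1 (Cascade).** *Let $\gamma\ge1$ and $\gamma\eta^2\le1/200$. Let $\chi$ be a continuous function on the box $\{|g_l|\le\eta^l,\ 0\le l\le j\}$, with $|\chi|\le\eta^j/20$. For each of the $2^j$ choices of signs of $g_1,\dots,g_j$, the box contains a solution of*

$$g_l+\gamma(\mathbf Sg_+)_l=\eta^lr_l+\chi(g),\qquad l\in\mathcal K,\tag{6}$$

*with these signs and with $|g_l|\ge\eta^l/(16\gamma)$. Moreover, $|g_0+\gamma(\mathbf Sg_+)_0|\le2$ on the box.*

The proof is in the Appendix. Each strict sign pattern of the cascade persists on an open set of $t$. A path that realizes all of them therefore has at least $2^j$ segments.

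### A. A Long Path for One Value of $\kappa$

**Problem setup.** Let $j=\lceil\varepsilon_\kappa^2(n-1)\rceil-1$, so that $j\ge\varepsilon_\kappa^2n-2$. We may assume $j\ge1$. Take the clock, the cascade and $n_B=n-1-j$ ballast coordinates. With $q=\mathbf 1_{\mathcal K}+\mathbf S\mathbf 1$, set

$$\mathbf M=\mathbf I+\mathbf S+\frac{2j}{n_B^2}\mathbf 1_{\mathcal B}\mathbf 1_{\mathcal B}^\top-\frac{q\mathbf 1_{\mathcal B}^\top+\mathbf 1_{\mathcal B}q^\top}{n_B}.$$

Let $y_0=4$ and $y_l=-\eta^lr_l$ for $l\in\mathcal K$.

**Parameter selection.** At $\eta=0$, the matrix $\mathbf M$ is the identity on the orthogonal complement of $\mathbf 1_{\mathcal K}$ and $\mathbf 1_{\mathcal B}$. On their span it is

$$\begin{bmatrix}1&-\sqrt{j/n_B}\\-\sqrt{j/n_B}&1+2j/n_B\end{bmatrix},$$

with eigenvalues $(1+j/n_B)(1\pm\sqrt{j/(n-1)})$, which lie on either side of $1$. Since $j/(n-1)<\varepsilon_\kappa^2$, we have $\operatorname{cond}(\mathbf M)<\rho_\kappa$ for small $\eta$. A multiple of $\mathbf M$ then equals $\Theta+\mathbf I/\kappa$ for an admissible $\Theta$.

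**Results.** The row sums of $\mathbf M$ are $1$ at the clock and $0$ on $\mathcal K$. Hence the cascade rows of (5) are (6) with $\gamma=1$ and $\chi=0$. The clock row holds for $t=4+g_0+(\mathbf Sg_+)_0\in[2,6]$. Lemma 1 gives $N(\kappa)\ge2^j$, which is the lower bound in Theorem 1. ∎

### B. Long Paths for All Values of $\kappa$

In the previous example, $t$ cancels from the cascade equations at a single value of $\kappa$. To prove Theorem 3, we build a problem that restores this cancellation for itself. One group of coordinates computes the binary digits of an affine function of $1/\varepsilon$, where $\varepsilon=\varepsilon_\kappa$. These digits switch other coordinates on and off. The digit computation is the bit extraction technique of Bartlett, Maiorov and Meir [14].

**Parameter selection.** Set

$$j=\lfloor k_0/4\rfloor,\quad \eta=\varepsilon_0^2,\quad p=\lceil\log_2(60\eta^{-j})\rceil,\quad h=\lfloor(1-\varepsilon_0)n/2\rfloor,\quad c=\frac1{\varepsilon_0h}.$$

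We may assume $j\ge1$. Then $n\ge\varepsilon_0^{-2}$ and $\varepsilon_0<1/C_2$, so we may treat $\varepsilon_0$ as small. The numbers $j$, $p$ and $\log n$ are all $O(n\varepsilon_0^2\log(1/\varepsilon_0))$. Implied constants below do not depend on $C_2$.

Choose digit sizes $a_1,\dots,a_L$ as follows. Starting from $h$, repeatedly remove half of the remaining integer, rounded up, until nothing is left. The amounts removed are the *coarse* sizes. They are followed by the *fine* sizes $2^{-1},\dots,2^{-p}$. Thus $L\le p+\log_2h+1$.

For $x_1\in[0,h+1]$, define

$$\beta_l=\mathbb 1\{x_l>a_l\},\qquad x_{l+1}=x_l-a_l\beta_l.$$

Since $a_l\le2^{-p}+\sum_{i>l}a_i$, induction gives $0\le x_l\le2^{-p}+\sum_{i\ge l}a_i$. In particular,

$$0\le x_1-\textstyle\sum_la_l\beta_l\le2^{-p}.\tag{7}$$

**Problem setup.** We first let the data depend on $\varepsilon\in[\varepsilon_0,1]$, and remove this dependence afterwards. The *core* consists of the clock, the cascade and a set of *helpers*. Each helper has a weight $v_i$ and a bias $q_i$. With $Z=4\varepsilon_0^{-L-1}$, the helpers are:

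- for each coarse $l$, a group of $a_l$ helpers with weight $c$ and bias $Z\varepsilon^{l+1}(2\beta_l-1)$;
- for each fine $l$, two helpers with weights $c(1\pm a_l)/2$ and respective biases $\pm Z\varepsilon^{l+1}(2\beta_l-1)$;
- one helper with bias $Z$ and weight $v_*\ge c$, where $v_*(v_*-c)=\frac{c^2}4\sum_{l\text{ fine}}(1-a_l^2)$.

Call a helper *on* if $q_i>0$. Both members of a fine pair have $v_i(v_i-c)=-c^2(1-a_l^2)/4$, and exactly one of them is on. Therefore, for every string of digits,

$$\sum_{\text{on}}v_i^2=c\,\Omega,\qquad\text{where}\quad \Omega:=\sum_{\text{on}}v_i=\Omega_0+c\sum_la_l\beta_l.\tag{8}$$

Here $\Omega_0=v_*+\frac c2\sum_{l\text{ fine}}(1-a_l)=O(cp)$. Thus $\Omega_0\le1$, and every weight is at most $1$.

Fix an offset $\vartheta\in\{0,2^{-p-1}\}$ and take

$$x_1=(1/\varepsilon-\Omega_0)/c+\vartheta\in[0,h+1].$$

By (7), we have $|1-\varepsilon\Omega|\le2^{-p}$.

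Give the clock bias $0$. Give each $l\in\mathcal K$ the bias $q_l=\eta^lr_l+\varepsilon\sum_{\text{on}}v_iq_i$. The core system is

$$g+\varepsilon\mathbf E_0g_+=\tau\mathbf 1+q,\qquad \mathbf E_0=\mathbf 1_{\mathcal K}v^\top+v\mathbf 1_{\mathcal K}^\top+c\mathbf 1_{\mathcal K}\mathbf 1_{\mathcal K}^\top+\mathbf S/\varepsilon_0.\tag{9}$$

**Analysis.** *Step 1: the core realizes all $2^j$ patterns.* Let $\gamma=\varepsilon/\varepsilon_0$. For $(g_0,\dots,g_j)$ in the box of Lemma 1, put

$$\tau=g_0+\gamma(\mathbf Sg_+)_0\in[-2,2],\qquad \sigma=\mathbf 1_{\mathcal K}^\top g_+\in[0,1].$$

The clock row of (9) then holds. The helper rows give $g_i=\tau+q_i-\varepsilon v_i\sigma$, which has the sign of $q_i$ because $|q_i|\ge4$. Substituting into the cascade rows and using (8), we obtain (6) with

$$\chi=\tau-\varepsilon\Omega\tau+\varepsilon^2c\Omega\sigma-\varepsilon c\sigma=(1-\varepsilon\Omega)(\tau-\varepsilon c\sigma).$$

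Since $|\chi|\le3\cdot2^{-p}\le\eta^j/20$, Lemma 1 applies. Every cascade pattern occurs for some $|\tau|\le2$, with $|g_l|\ge\eta^j\varepsilon_0/16$ on $\mathcal K$.

*Step 2: computing the biases.* Fix $\Delta>0$, and call $\varepsilon$ *regular* if $x_1$ is at distance at least $\Delta$ from $2^{-p}\mathbb Z$. For small $\Delta$, this excludes an arbitrarily small neighborhood of a finite set. For regular $\varepsilon$,

$$\beta_l=\big[(x_l-a_l)_+-(x_l-a_l-\Delta)_+\big]/\Delta.$$

We add layers $0,\dots,L+1$ of new coordinates. Layer $0$ has one coordinate, with value $1$. Layer $l\ge1$ has five coordinates, with values

$$\varepsilon^l\,(1,\ x_l,\ x_l-a_l,\ x_l-a_l-\Delta,\ \beta_{l-1}),$$

where $\beta_0=a_{L+1}=0$.

Layer $1$ is affine in $\varepsilon$. Each later layer equals $\varepsilon$ times a fixed linear function of the positive parts of the layer before it. Each core bias is a fixed linear combination of $1$, $\varepsilon$, and the quantities $\varepsilon^{l+1}$, $\varepsilon^{l+1}\beta_l$, $\varepsilon^{l+2}$, $\varepsilon^{l+2}\beta_l$ for $1\le l\le L$. It is therefore a constant plus $\varepsilon$ times a fixed linear function of the positive parts of the layers.

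Consequently, for regular $\varepsilon$, the layers and the core together solve

$$\hat g+\varepsilon(\mathbf E_0-\mathbf T)\hat g_+=\tau\mathbf 1_{\rm core}+\hat q.\tag{10}$$

Here $\mathbf T$ and $\hat q$ do not depend on $\varepsilon$, and $\mathbf T$ feeds each layer only into later layers and the core.

*Step 3: the norm.* We have used $h+O(j+p+\log n)\le h+\varepsilon_0n$ coordinates. The remaining $n_B\ge h$ are ballast. For a symmetric matrix $\mathbf X$ supported off $\mathcal B$, define

$$\mathcal E(\mathbf X)=\mathbf X-\big(\mathbf X\mathbf 1\mathbf 1_{\mathcal B}^\top+\mathbf 1_{\mathcal B}\mathbf 1^\top\mathbf X\big)/n_B.$$

Its rows outside $\mathcal B$ sum to zero. Let $\bar v=v-(\mathbf 1^\top v/n_B)\mathbf 1_{\mathcal B}$. This vector is orthogonal to $\mathbf 1_{\mathcal K}$, and

$$\|\bar v\|^2=\|v\|^2+\frac{(\mathbf 1^\top v)^2}{n_B}\le2c^2h\,(1+O(\varepsilon_0))=\frac{4+O(\varepsilon_0)}{\varepsilon_0^2n}.$$

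The difference between $\mathcal E(\mathbf E_0)$ and $\mathbf 1_{\mathcal K}\bar v^\top+\bar v\mathbf 1_{\mathcal K}^\top$ has norm at most

$$cj+\frac{\|\mathbf S\|}{\varepsilon_0}+\frac{j\|v\|+cj^{3/2}+\sqrt{j+1}\,\|\mathbf S\|/\varepsilon_0}{\sqrt{n_B}}=O(\varepsilon_0),$$

because $cj=O(\varepsilon_0)$ and $\|\mathbf S\|=O(\eta)$. For $C_2$ large enough, it follows that

$$\|\mathbf E_0\|\le\|\mathcal E(\mathbf E_0)\|\le\sqrt j\,\|\bar v\|+O(\varepsilon_0)\le\sqrt{1-C_2\varepsilon_0}+O(\varepsilon_0)<1.$$

*Step 4: making the system symmetric.* For $\xi>0$, let $\mathbf W$ be diagonal, with entries $\xi^{l+1}$ on layer $l$ and $\xi^{L+3}$ on the core. Then $\mathbf W$ commutes with $\mathbf E_0$, and $\mathbf T_\xi:=\mathbf W\mathbf T\mathbf W^{-1}\to0$ as $\xi\to0$. Define the SR3 problem by

$$\mathbf E=\mathcal E(\mathbf E_0-\mathbf T_\xi-\mathbf T_\xi^\top),\qquad y=\mathbf 1-\mathbf W\hat q\ \text{ off }\mathcal B.$$

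It does not depend on $\varepsilon$, and by Step 3 it is admissible for small $\xi$.

Take $\mathbf M=\mathbf I+\varepsilon\mathbf E$, $t=1+\xi^{L+3}\tau$ and $g=\mathbf W\hat g$ off $\mathcal B$. There, (5) reads

$$\hat g+\varepsilon(\mathbf E_0-\mathbf T-\mathbf W^{-2}\mathbf T^\top\mathbf W^2)\hat g_+=\tau\,\xi^{L+3}\mathbf W^{-1}\mathbf 1+\hat q.\tag{11}$$

As $\xi\to0$, the coefficients of (11) converge to those of (10). Fix $\xi_0$ with $\|\mathbf E_0-\mathbf T_{\xi_0}\|<1$, and let $\mathbf W_0$ be the corresponding diagonal matrix. In the norm $\|\mathbf W_0\cdot\|$, both systems are fixed point equations for uniform contractions once $\xi$ is small. The solutions therefore converge, uniformly over $\varepsilon\in[\varepsilon_0,1]$ and $|\tau|\le2$.

**Results.** For small $\xi$ we have $g\le2t\mathbf 1$, and the margin in Step 1 preserves every cascade pattern. Thus $N(\kappa)\ge2^j$ whenever $\varepsilon_\kappa\ge\varepsilon_0$ is regular. This proves Theorem 3(a).

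For (b), take the direct sum of two such problems of size $\lfloor n/2\rfloor$, one for each offset $\vartheta$. Add an uncoupled coordinate if $n$ is odd. If $\Delta\le2^{-p-2}$, every $\varepsilon$ is regular for at least one of the two. The path of a direct sum has at least as many segments as the path of either summand. ∎

## IV. Discussion and Outlook

Relaxation shortens the worst-case path in two distinct ways. Decreasing $\kappa$ improves the conditioning, which sets the exponent $\varepsilon_\kappa^2n$. Randomizing $\kappa$ prevents the data from being tuned to it, which divides the exponent by four in the nearly spherical regime. Unlike noise in every entry of $\mathbf A$ [9], noise in this one parameter cannot make all paths polynomial.

The hard problems require data of very high precision, so they describe the limits of a guarantee and not the behavior of typical data. Our analysis also assumes that $\mathbf A$ has full column rank.

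Two questions remain open. We have shown that the exponent in Theorem 2 is sharp as $\rho\to1$, but not for fixed $\rho$. Also, for the best data-dependent choice of $\kappa\ge\kappa_0$ in the regime of Corollary 1, our bounds leave the constant between $1/8$ and $1/4$.

## Appendix

We collect three standard facts, and then prove Lemma 1 and the upper bounds.

### Mathematical Preliminaries

**Segments and switches.** The *pattern* of a solution is $\operatorname{sign}(w)$. A *switch* of a one-parameter family is a point at which the pattern is not locally constant. For fixed $\kappa$, each pattern occupies an interval of $\lambda$ on which $w$ is affine [6, Lemma 2 and its proof]. Conversely, the pattern is constant inside a segment, because $u$ is continuous.

**Stability.** Let $\operatorname{clip}_R$ be the projection onto $[-R,R]^n$, and put $z=u+w/t$. Equation (4) is equivalent to

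$$z+\varepsilon\mathbf Eu=Y,\qquad u=\operatorname{clip}_1(z),\tag{12}$$

with $Y=y/t$, and the pattern is $\operatorname{sign}(z-u)$. For $0\le\varepsilon,\hat\varepsilon\le\varepsilon_1<1$, the contraction principle gives unique solutions, which satisfy

$$\|z(Y,\varepsilon)-z(\hat Y,\hat\varepsilon)\|\le\frac{\|Y-\hat Y\|+\sqrt n\,|\varepsilon-\hat\varepsilon|}{1-\varepsilon_1}.\tag{13}$$

**Counting crossings.** Suppose that an open rectangle is divided into finitely many semialgebraic sets, each carrying a pattern. This division can be refined into finitely many points, smooth arcs and open regions, with one region on each side of each arc [15]. Let $\Gamma$ be the union of the arcs for which the patterns on the arc and on its two sides are not all equal.

Let $\pi$ be a nonzero linear function. By Sard's theorem, almost every level line of $\pi$ avoids the points and meets the arcs transversally. The area formula [16] then gives the Crofton-type identity

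$$\int\#\{\text{switches on the line }\pi=a\}\,da=\int_\Gamma|d\pi|.\tag{14}$$

### Theoretical Results

#### 1) Proof of Lemma 1

Put $g_l=\eta^l\phi_l$. Equation (6) becomes

$$\phi_l=r_l+8\gamma\sum_{i<l}(-4)^{l-1-i}(\phi_i)_++e_l,\qquad e_l=\eta^{-l}\chi-2\gamma\sum_{i>l}(-4\eta^2)^{i-l}(\phi_i)_+.$$

On the cube $|\phi_i|\le1$, the second term of $e_l$ is at most $8\gamma\eta^2/(1-4\eta^2)\le1/20$ in modulus. Hence $|e_l|\le1/10$. The same estimate bounds $\gamma(\mathbf Sg_+)_0$, which proves the last claim.

Set $e_0=0$. Adding four times equation $l$ to equation $l+1$ gives the equivalent system

$$\phi_{l+1}+2-e_{l+1}-4e_l=\begin{cases}8\gamma(\phi_0)_+,&l=0,\\ 8\gamma(\phi_l)_+-4\phi_l,&1\le l<j.\end{cases}$$

The left side lies in $[\frac12,\frac72]$. Let $m_0=8\gamma$. For $1\le l<j$, let $m_l=8\gamma-4$ if the prescribed sign is positive, and $m_l=-4$ otherwise.

Consider the map that replaces $\phi_l$ by the left side divided by $m_l$ for $l<j$, and sets $\phi_j=\pm\frac12$ with the prescribed sign. It maps the cube continuously into itself. By Brouwer's theorem it has a fixed point. This point has the prescribed signs, solves the system, and satisfies $|\phi_l|\ge1/(16\gamma)$. ∎

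#### 2) Counting Switches on Short Segments

Fix $\varepsilon_1<1$ and a number $\alpha$ with

$$\frac1{1+\sqrt{1-\varepsilon_1^2}}\le\alpha\le1.\tag{15}$$

Let $R=2+\sqrt n$, $\Lambda=2n/(1-\varepsilon_1)$ and $\delta=\Lambda^{-C_0}$, where $C_0$ is sufficiently large.

**Lemma 2.** *Let $\|Y^\circ\|_\infty\le R$ and $0\le\varepsilon^\circ\le\varepsilon_1$. Let $V$ be obtained from $Y^\circ$ by setting to zero some (possibly none) of its entries of modulus $R$. Suppose that $s\mapsto(Y(s),\varepsilon(s))$ is affine on a compact interval $I$, that $0\le\varepsilon(s)\le\varepsilon_1$, and that*

$$\|Y(s)-Y^\circ\|\le\delta,\quad |\varepsilon(s)-\varepsilon^\circ|\le\delta,\quad \|Y'+V\|\le\delta,\quad \varepsilon'=-(1-\alpha)\varepsilon^\circ.$$

*Then the solution of (12) has at most $\Lambda^{O(1)}2^{\alpha^2\varepsilon_1^2n}$ switches on $I$.*

As in [9], we bound the number of patterns on an interval through the number of coordinates that change there. Here the intervals are chosen adaptively, and no randomness is used.

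*Proof.* We write $\approx$ for equality up to an error of norm $\Lambda^{O(1)}\delta$, where the exponent does not depend on $C_0$. A bare $\varepsilon$ means $\varepsilon^\circ$.

Let $z^\circ,u^\circ$ solve (12) at $(Y^\circ,\varepsilon^\circ)$. After changing signs of coordinates, we may assume $z^\circ\ge0$. By (13), $z(s)\approx z^\circ$ and $\|z'\|\le\Lambda^{O(1)}$. In particular $z(s)>-\mathbf 1$. With $g=\mathbf 1-z$, we have $u=\mathbf 1-g_+$, and the pattern is determined by $\{i:g_i<0\}$. Equation (12) becomes

$$g+\varepsilon\mathbf Eg_+=f(s):=\mathbf 1+\varepsilon\mathbf E\mathbf 1-Y(s)+(\varepsilon(s)-\varepsilon)\mathbf Eu(s).\tag{16}$$

Almost everywhere,

$$f'(s)\approx V-(1-\alpha)\varepsilon\mathbf Eu^\circ.\tag{17}$$

For an interval $J\subseteq I$, let $\mathcal Z(J)$ be the set of $i$ for which $g_i$ has a zero in $J$. Put $K=\lceil\alpha^2\varepsilon_1^2n\rceil+1$, and call $J$ *light* if $|\mathcal Z(J)|\le K$. We will divide $I$ into polynomially many light intervals.

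*Step 1: large sets of coordinates drift upward.* Define $\psi=g-\alpha\varepsilon^2g_+$. We claim that, almost everywhere,

$$\sum_{i\in\mathcal T}\psi_i'\ge\frac{|\mathcal T|-K}2\qquad\text{for all }\mathcal T\subseteq\mathcal Z(I).\tag{18}$$

By (12), the right side of (17) equals $(\mathbf I+\alpha\varepsilon\mathbf E)u^\circ+\zeta$, where $\zeta=(z^\circ-u^\circ)+(V-Y^\circ)$.

Suppose that $g_i\ge0$ somewhere on $I$. Then $z_i^\circ-u_i^\circ\approx0$, so $|Y_i^\circ|<R$. Hence $V_i=Y_i^\circ$ and $\zeta_i\approx0$. Put $a_i=g_i'$ for these coordinates, and $a_i=g_i'-\zeta_i$ for the others.

Let $\mathbf D$ be diagonal with entries $D_i=\mathbb 1\{g_i>0\}$, so that $(g_+)'=\mathbf Da$ almost everywhere. Differentiating (16) gives

$$a-u^\circ\approx\varepsilon\mathbf E(\alpha u^\circ-\mathbf Da).$$

Define

$$e_i=(a_i-u_i^\circ)^2-\varepsilon^2(\alpha u_i^\circ-D_ia_i)^2+\alpha^2\varepsilon^2.$$

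Since $\|\mathbf E\|\le1$ and $\|a\|\le\Lambda^{O(1)}$, we obtain $\sum_ie_i\le\alpha^2\varepsilon^2n+\frac12$.

Every $e_i$ is nonnegative. This is clear if $D_i=0$. If $D_i=1$, minimizing over $a_i$ gives

$$e_i\ge\alpha^2\varepsilon^2-\frac{\varepsilon^2(1-\alpha)^2}{1-\varepsilon^2}\ge0,$$

where the last inequality follows from (15).

For $i\in\mathcal Z(I)$ we have $u_i^\circ\approx1$, and therefore

$$e_i\approx1-2(1-\alpha\varepsilon^2D_i)a_i+(1-\varepsilon^2D_i)a_i^2\ge1-2\psi_i'.$$

Summing over $\mathcal T$ proves (18).

*Step 2: every interval has a good cut.* Let $J\subseteq I$ be a closed interval of positive length. For $i\in\mathcal Z(J)$, let $J_i$ be the closed interval between the first and last zeros of $g_i$ in $J$. Then $\int_{J_i}\psi_i'=0$.

Apply (18) to $\mathcal T(s)=\{i:s\in J_i\}$ and integrate over $J$. This shows that the average of $|\mathcal T(s)|$ is at most $K$. Hence $|\mathcal T(s)|\le K$ on a set of measure at least $|J|/(K+1)$.

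We can therefore cut $J$ at such a point, into closed intervals $J_1,J_2$ of length at least $|J|/(3K+3)$ each. They satisfy $|\mathcal Z(J_1)\cap\mathcal Z(J_2)|\le K$. In terms of the *excess* $\operatorname{ex}(J)=|\mathcal Z(J)|-K$, this gives

$$\operatorname{ex}(J_1)+\operatorname{ex}(J_2)\le\operatorname{ex}(J).\tag{19}$$

*Step 3: distant parts of an interval are light.* Let $J^*\subseteq J$ be a shortest closed interval with $\mathcal Z(J^*)=\mathcal Z(J)$, and let $\ell\ge0$ be its length. We claim that the points of $J$ at distance more than $\ell/\delta$ from $J^*$ form at most two light intervals.

We treat the right side; the left side is symmetric. Let $s_0<s_1$ be the right endpoints of $J^*$ and $J$. A bar denotes affine interpolation between $s_0$ and $s_1$. By (17),

$$\|f(s)-\bar f(s)\|\le\Lambda^{O(1)}\delta(s-s_0).$$

Each $i\in\mathcal Z(J)$ has a zero in $J^*$, so $|g_i(s_0)|\le\Lambda^{O(1)}\ell$. The $i$th entry of $\overline{g_+}-(\bar g)_+$ vanishes unless $g_i(s_0)g_i(s_1)<0$. In that case $i\in\mathcal Z(J)$, and the entry has modulus at most $|g_i(s_0)|$.

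Subtracting from (16) its interpolated version, we find

$$g-\bar g+\varepsilon\mathbf E\big(g_+-(\bar g)_+\big)=f-\bar f+\varepsilon\mathbf E\big(\overline{g_+}-(\bar g)_+\big).$$

It follows that $\|g(s)-\bar g(s)\|\le\Lambda^{O(1)}\big(\delta(s-s_0)+\ell\big)$.

Now suppose that $g_i(s)=0$ for some $s\in J$ with $s-s_0>\ell/\delta$. Then the slope of $\bar g_i$ has modulus at most $\Lambda^{O(1)}\delta<1/(2n)$, so

$$|\psi_i(s_1)-\psi_i(s_0)|\le|g_i(s_1)-g_i(s_0)|<\frac{s_1-s_0}{2n}.$$

If there were $K+1$ such coordinates, integrating (18) over $[s_0,s_1]$ would give a contradiction. This proves the claim.

*Step 4: induction on the excess.* Let $P=4+(3K+3)\ln(1+2/\delta)$. We show that a closed interval $J$ of excess $e\ge1$ can be divided into at most $P(2e-1)$ intervals with light interiors.

Remove the two light intervals of Step 3. What remains contains $J^*$ and has length at most $(1+2/\delta)\ell$. If $\ell=0$ we are done. Otherwise, cut it as in Step 2.

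If one part still has excess $e$, the other is light by (19). Set the light part aside and cut again. An interval of excess $e$ inside $J$ has length at least $\ell$, so this can happen at most $(3K+3)\ln(1+2/\delta)$ times.

We end with two parts, of excesses $e_1,e_2<e$ with $e_1+e_2\le e$. By induction, the total number of intervals is at most

$$P+\sum_{i:\,e_i\ge1}P(2e_i-1)\le P(2e-1).$$

Thus $I$ is divided into at most $2nP$ intervals with light interiors. Each interior carries at most $2^K$ patterns.

Finally, by Cramer's rule, a given pattern holds exactly where $O(n)$ polynomial inequalities in $s$ of degree $O(n)$ hold. It therefore accounts for $O(n^2)$ switches. The lemma follows. ∎

#### 3) Proof of the Upper Bound in Theorem 1

If $|Y_i|\ge R$ in (12), then $|z_i|>1$ and $z_i$ has the sign of $Y_i$. Replacing $Y$ by $\operatorname{clip}_R(Y)$ therefore changes neither $u$ nor the pattern.

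As $1/t$ increases, $\operatorname{clip}_R(y/t)$ traverses a polygonal line once and then stops. This line has at most $n$ edges and length at most $nR$. Divide the edges into $\Lambda^{O(1)}$ pieces of length at most $\delta$.

Consider a piece with initial point $Y^\circ$ and unit direction $\nu$. Let $V$ be $Y^\circ$ with the entries that are clipped along this piece set to zero. The other entries are proportional to those of $y$, so $V=\|V\|\nu$.

Traverse the piece backward, with velocity $Y'=-(\|V\|+\delta)\nu$, and apply Lemma 2 with $\alpha=1$ and $\varepsilon_1=\varepsilon^\circ=\varepsilon_\kappa$. Since $\Lambda=n(\rho_\kappa+1)$, summing over the pieces gives the bound. ∎

#### 4) Proof of Theorem 2

Take $\varepsilon_1=\varepsilon_{\kappa_0}$, and let $\alpha<1$ be the smallest value allowed by (15). Then

$$\alpha\varepsilon_1=\frac{\varepsilon_1}{1+\sqrt{1-\varepsilon_1^2}}=\frac{\sqrt{\rho_{\kappa_0}}-1}{\sqrt{\rho_{\kappa_0}}+1}=\tilde\varepsilon_{\kappa_0}.$$

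Write $B=2^{\tilde\varepsilon_{\kappa_0}^2n}$.

The random value $\varepsilon_\kappa$ lies in $[\varepsilon_1/2,\varepsilon_1]$. Divide this interval into $O(1/\delta)$ intervals of relative length at most $\delta$. Pair each of them with each piece from the previous proof. This gives $\Lambda^{O(1)}$ rectangles of the form

$$(Y,\varepsilon)=\big(Y^\circ+x\nu,\ \varepsilon^\circ(1+r)\big),$$

with $x$ and $r$ ranging over subintervals of $[0,\delta]$. The patterns divide each rectangle into semialgebraic sets, so (14) applies.

Consider the two linear functions

$$\pi_1=(1-\alpha)x-\|V\|r,\qquad \pi_2=(1-\alpha)x-(\|V\|+\delta)r.$$

Their level lines can be traversed with $(x',r')=-(\|V\|,1-\alpha)$ and $(x',r')=-(\|V\|+\delta,1-\alpha)$, respectively. Every such line satisfies the hypotheses of Lemma 2. Both functions are bounded by $\Lambda^{O(1)}$ on the rectangle, so (14) gives

$$\int_\Gamma|d\pi_1|+\int_\Gamma|d\pi_2|\le\Lambda^{O(1)}B.$$

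Since $r=(\pi_1-\pi_2)/\delta$, we also have $\int_\Gamma|dr|\le\Lambda^{O(1)}B$.

The level lines of $r$ are parts of SR3 paths with $\kappa$ fixed. Applying (14) with $\pi=r$, using $d\varepsilon/\varepsilon\le dr$, and summing over the rectangles, we obtain

$$\int_{\varepsilon_1/2}^{\varepsilon_1}N\,\frac{d\varepsilon}\varepsilon\le\Lambda^{O(1)}B.$$

Finally, $d\kappa/\kappa=(1+\kappa\theta)\,d\varepsilon_\kappa/\varepsilon_\kappa$. Hence

$$\mathbb E\,N(\kappa)=\frac1{\omega\kappa_0}\int_{(1-\omega)\kappa_0}^{\kappa_0}N(\kappa)\,d\kappa\le\frac{1+\kappa_0\theta}\omega\,\Lambda^{O(1)}B.\qquad∎$$
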